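# Complexity of Productivity and Lazy Resolution for One Binary Horn Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Komendantskaya distinguish three kinds of productivity for logic programs: global, observational and local. The last is defined through a lazy form of resolution. We ask how hard the three are to decide for a single recursive clause with one body atom and an atomic query without repeated variables. The clause is part of the input, and unification includes the occurs check. In this setting global and observational productivity are decidable in polynomial time, whereas local productivity is EXPTIME-complete and termination of lazy resolution is coNP-complete. Both lower bounds hold for the most general query and for clauses that have no existential variables and terminate under term matching. Local productivity is decidable in polynomial time if the SLD-derivation is infinite, so its hardness lies in deciding whether the answer is completed before the derivation fails.

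## 1. Introduction

An SLD-derivation that never succeeds can still build a useful answer, and one Horn clause is enough to see this.

**Example 1.** Consider the clause

$$From(S(x),y)\Rightarrow From(x,Cons(x,y)).$$

The query $From(Z,y)$ has an infinite derivation, which instantiates $y$ to the stream $Z,S(Z),S(S(Z)),\dots$. The query $From(x,y)$ also has an infinite derivation, but every element of its stream contains a variable.

Fu and Komendantskaya [FK16] compare three ways of calling such a computation productive. It is *globally productive* if it computes an infinite ground atom in the limit. It is *observationally productive* if structural resolution runs forever while each of its term-matching phases is finite. It is *locally productive* at a variable if lazy resolution, driven by a label on that variable, computes a ground value for it.

They separate these notions by programs consisting of one clause with one body atom, and they leave open how to establish local productivity. We ask whether, for programs of that shape, the three notions are equally hard to recognise. One might expect the local notion to be the easiest, since it concerns one variable and ignores whatever that variable does not need. It turns out to be the hardest.

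Call a query *linear* if no variable occurs in it twice. For one recursive clause with one body atom and a linear atomic query, we prove the following.

| Property | Complexity | Theorem |
|---|---|---|
| Global productivity | in P | 2 |
| Local productivity, if the SLD-derivation is infinite | in P | 2 |
| Observational productivity | in P | 3 |
| Local productivity | EXPTIME-complete | 4 |
| Termination of lazy resolution | coNP-complete | 5 |

Since P ≠ EXPTIME, the gap between local productivity and the other two notions is unconditional. Its cause is visible in the clause $P(Err)\Rightarrow P(Ok)$. The query $P(x)$ is locally productive, because lazy resolution obtains $Ok$ and stops just before the derivation would fail. We show that a single clause can postpone this failure for exponentially many steps and evaluate a two-player game in the meantime.

The closest earlier result is Devienne's theorem that termination of SLD-resolution is decidable for these programs and queries [Dev90]. To our knowledge, the complexity of the five properties above has not been determined before.

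We proceed as follows.

- Section 2 describes derivations by a periodic unification problem and bounds the time at which they can fail.
- Section 3 turns an infinite derivation into a one-counter system, in polynomial time, and tests its answers for groundness.
- Section 4 decides global and observational productivity.
- Section 5 proves the two completeness results for lazy resolution.

Sections 6 and 7 discuss earlier work and remaining questions.

## 2. Derivations as Periodic Unification Problems

In this section we fix the notions under study and translate derivations into equivalence relations on copies of the clause.

Throughout, the program is one clause $s\Rightarrow t$ of size $n$. The body $s$ and the head $t$ are atoms with the same predicate $P$, which we treat as a function symbol. A variable is *existential* if it occurs in $s$ but not in $t$. A query $Q$ is one atom with predicate $P$, and it is *most general* if its arguments are distinct variables. "Exponential" means bounded by $2^{q}$, for a polynomial $q$ in the input size. Numbers are written in binary.

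We use the names of [FK16]: LP-Unif is SLD-resolution, LP-TM is resolution by term matching, and LP-Struct is structural resolution. Clause variables are renamed apart at every step, and unifiers are idempotent.

Up to renaming, $Q$ has one maximal LP-Unif derivation $Q=G_0\leadsto G_1\leadsto\cdots$, which is infinite or fails. Let $\gamma_m$ be the substitution accumulated in $m$ steps. The *answer* for a term $r$ is the limit of the terms $\gamma_m r$, up to renaming, or the last of them if the derivation fails. LP-Struct passes through the same goals. It needs a substitutional step exactly at those goals that are not instances of $t$.

Lazy resolution is called *partial LP-Unif*. A variable $x$ of $Q$ is labelled, and unification passes the label of a variable to all variables of the term bound to it. The labelled variables after $m$ steps are thus those of $\gamma_m x$. Partial LP-Unif follows the LP-Unif derivation, but stops once $G_m$ has no labelled variable. Further steps would not change $\gamma_m x$.

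**Definition 1 (Productivity [FK16]).**

- $Q$ is *globally productive* if its derivation is infinite and the answer for $Q$ is infinite and ground.
- $Q$ is *observationally productive* if its LP-Struct derivation is infinite and all its term-matching phases are finite.
- $Q$ is *locally productive* at $x$ if $(Q,\{x\})\in\mathrm{LProd}_j$ for all $j$. Every pair is in $\mathrm{LProd}_0$. A pair $(G,X)$ is in $\mathrm{LProd}_{j+1}$ if, for each $y\in X$, some partial LP-Unif reduction from $G$ to a goal $G'$ computes a substitution $\gamma$ such that $\gamma y$ is not a variable and $(G',L(\gamma))\in\mathrm{LProd}_j$. Here $L(\gamma)$ is the set of labelled variables in the codomain of $\gamma$.

**Lemma 1.** $Q$ is locally productive at $x$ iff the answer for $x$ is ground.

*Proof.* If the answer is ground, partial LP-Unif eventually binds each variable of $\gamma_m x$ to a non-variable. Induction on $j$ then gives $(G_m,X)\in\mathrm{LProd}_j$ for all $m$ and all sets $X$ of variables of $\gamma_m x$.

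Suppose the answer has a variable at position $\rho$. If a reduction binds the variable at a prefix of $\rho$ to a non-variable, it puts a member of $L(\gamma)$ at a longer prefix of $\rho$. This can happen at most $|\rho|$ times, so $(Q,\{x\})\notin\mathrm{LProd}_{|\rho|+1}$. ∎

Write $v^{(i)}$ for the $i$-th renamed copy of a term $v$. The first $m+1$ steps solve $Q=t^{(0)}$ and the equations $s^{(i)}=t^{(i+1)}$ for $0\le i<m$.

**Definition 2 (Closure).** Let $V$ be the set of subterms of $s$ and $t$. A *node* is a pair $(v,i)\in V\times\mathbb Z$, with *index* $i$. The arguments of $(K(v_1,\dots,v_r),i)$ are the nodes $(v_k,i)$. For an interval $I$, let $\sim_I$ be the least equivalence on $V\times I$ such that:

1. $(s,i)\sim_I(t,i+1)$ whenever $i,i+1\in I$;
2. related nodes with the same function symbol have related $k$-th arguments, for every $k$.

The *class graph* has an edge from the class of each node to the classes of its arguments. A class is *free* if it contains only variables. The relation is *consistent* if no class contains two different function symbols and the class graph is acyclic.

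A finite set of equations is unifiable iff its closure is consistent. Its most general unifier is then obtained by unfolding the class graph, with the free classes as variables [PW78].

Each $\sim_I$ is the union of the relations for the finite subintervals of $I$. Adding a constant to all indices preserves $\sim_{\mathbb Z}$, and adding a nonnegative constant preserves $\sim_{\mathbb N}$. Hence the most general query has an infinite derivation iff $\sim_{\mathbb N}$ is consistent, iff $\sim_{\mathbb Z}$ is consistent.

The next two lemmas follow the idea of Devienne's weighted graphs [Dev90], with the size bounds that we need.

**Lemma 2.** In polynomial time one can compute a partition of $V$ into *blocks*, integers $\pi(v)$, and a *period* $p_B\ge0$ for each block $B$, such that

$$(u,i)\sim_{\mathbb Z}(v,j)\iff u,v\text{ lie in one block }B\text{ and } i+\pi(u)\equiv j+\pi(v)\pmod{p_B}.$$

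Congruence modulo $0$ is equality. With $\Delta=2^{n+1}$, we have $|\pi(v)|\le\Delta/2$ and $p_B\le\Delta$. There is an exponential $w$ such that $\sim_{\mathbb Z}$-related nodes with indices $i\le j$ are already related by $\sim_{[i-w,j+w]}$.

We call $i+\pi(v)$ the *level* of $(v,i)$.

*Proof.* A *link* is a pair of nodes, and its *offset* is the difference of their indices. The integer shifts of a finite set $E$ of links generate an equivalence of the displayed form. To see this, regard the links as edges on $V$ and take the components as blocks. Choose a spanning forest. Choose $\pi$ to vanish at its roots and to give both ends of each forest link the same level. Then $p_B$ is the gcd of the level differences, or *defects*, of the other links in $B$.

Start with the single link $((s,0),(t,1))$. The *test pairs* are $((u,0),(v,\pi(u)-\pi(v)))$ and $((u,0),(u,p_B))$, for $u,v$ in one block $B$ with the same function symbol. While some test pair has unrelated $k$-th arguments, add these arguments as a link. Any two related nodes with the same symbol are joined by a chain of shifted test pairs. So the final equivalence is $\sim_{\mathbb Z}$.

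Use the links that merge blocks as the forest. The absolute offset of each added forest link is at most the sum of those of the earlier ones, so this sum stays at most $2^n$. A link from a test pair of the first kind therefore has defect at most $\Delta$ in absolute value. A link from one of the second kind has an earlier period as its defect. Thus all defects and periods are bounded by $\Delta$. Each addition merges two blocks or replaces a period by a proper divisor, so there are $O(n^2)$ additions.

At any stage, related nodes with indices $i\le j$ are joined by a chain of shifted links within $[i-3\Delta,j+3\Delta]$. Indeed, move both nodes along the forest to copies of the root. The remaining index difference is a sum of defects and their negatives, each realised by a round trip from the root. Use a positive summand when below the target and a negative one when above it.

Every added link has the same indices as a pair related by earlier links. By induction on the additions, $w=3\Delta|E|$ suffices. ∎

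A block is *periodic* if $p_B>0$. The *block graph* has, for each $u\in V$ and each argument $u'$ of $u$, an edge of weight $\pi(u')-\pi(u)$ from the block of $u$ to that of $u'$. Successors of periodic blocks are periodic.

**Lemma 3.** The relation $\sim_{\mathbb Z}$ is consistent iff:

1. no block contains two different function symbols;
2. no periodic block lies on a cycle;
3. in each strongly connected component, all cycles have positive weight or all have negative weight.

This is decidable in polynomial time. If it does not hold, every derivation fails within exponentially many steps.

*Proof.* A class contains a copy of each member of its block, so (1) says that there is no clash. A walk in the block graph lifts to the class graph from any level, and it adds its weight to the level. Hence the class graph has a cycle iff some nonempty closed walk has weight $0$ or runs through a periodic block $B$. In the second case, repeat the walk $p_B$ times.

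A component has a closed walk of weight $0$ iff it violates (3). Indeed, cycles of opposite signs give closed walks of weights $a>0$ and $-b<0$ at a common vertex, and we take $b$ copies of the first and $a$ of the second. Condition (3) is checked by computing the minimum and maximum cycle means.

All these walks have at most exponential length. A clash or cycle is therefore witnessed by related pairs whose indices lie in an interval of exponential length. Widening this interval by $w$ makes its closure inconsistent. ∎

By Lemma 2, $\sim_{\mathbb N}$ and $\sim_{\mathbb Z}$ agree on nodes of index at least $w$. The relations among the earlier nodes are also settled after exponentially many steps.

**Lemma 4.** For $H\ge w+\Delta$, the relations $\sim_{\mathbb N}$ and $\sim_{[0,H+w]}$ agree on nodes of index at most $H$.

*Proof.* Let $R_1$ be $\sim_{[0,H+w]}$ restricted to indices at most $H$. Let $R_2$ be $\sim_{\mathbb Z}$ restricted to indices at least $w$. They agree on their overlap by Lemma 2, so the equivalence $R$ that they generate restricts to each of them. It is contained in $\sim_{\mathbb N}$ and satisfies condition (1) of Definition 2.

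It remains to check condition (2) for a related pair $(u,i),(v,j)$ with $i<w$ and $j>H$. Their levels differ, so their block is periodic. Choose $j'\in[w,H]$ congruent to $j$ modulo the period. Then $(u,i)\,R_1\,(v,j')\,R_2\,(v,j)$, and both relations pass to arguments. Hence $R$ equals $\sim_{\mathbb N}$. ∎

## 3. Answers as One-Counter Systems

In this section $\sim_{\mathbb Z}$ is consistent, and classes are those of $\sim_{\mathbb N}$. Let $T(a)$ be the tree obtained by unfolding the class graph from a node $a$. Let $\mathrm{FV}(a)$ be the set of free classes in it. For the most general query, the answer for $v^{(i)}$ is $T(v,i)$.

Productivity cannot be read off $\sim_{\mathbb Z}$. In Example 1 that relation has no free class, although $x^{(0)}$ is never bound. We need $\sim_{\mathbb N}$ exactly.

### 3.1 Computing the Closure

Links now have nonnegative indices, and they generate an equivalence through their nonnegative shifts.

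**Lemma 5 (Elimination).** Given links generating an equivalence on $V'\times\mathbb N$, where $V'\subseteq V$, one can in polynomial time:

1. compute links generating its restriction to the copies of any subset of $V'$;
2. compute at most $2|V'|$ links generating the same equivalence;
3. test whether two nodes are related, and find the least $i$, if any, for which $(u,i)$ is related to a copy of $v$, together with such a copy.

In (1) and (2) the largest index grows by a factor of at most $2^{|V'|}$.

*Proof.* We show how to eliminate one element $u$. The nontrivial links between copies of $u$ can be replaced by one *loop* $((u,c),(u,c+p))$, where $c$ is their least index and $p$ is the gcd of their offsets. This is because, from any index at least $c$, one can climb until all of them apply. Put $c=\infty$ if there is no loop.

Among the links $((u,a),(v,b))$ with $v\ne u$, choose a *pivot* with least $a$. If there is none, the copies of $u$ are unrelated to all other nodes. Otherwise replace each other link $((u,a'),(v',b'))$ with $v'\neq u$ by $((v,b+a'-a),(v',b'))$. If $u$ has a loop, also add a loop of offset $p$ at $(v,\,b+\max(0,c-a))$.

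The resulting links generate the same equivalence, and only the pivot and the loop mention $u$. Suppose a chain enters the copies of $u$ at index $i$ and leaves them at index $i'$. Then $i,i'\ge a$. Moreover $i=i'$, or both are at least $c$ and are congruent modulo $p$. So the chain can be rerouted through $(v,b+i-a)$ and $(v,b+i'-a)$. Hence the links avoiding $u$ generate the restriction. There are no more of them than there were links before, and the largest index has at most doubled.

Iteration gives (1), and keeping the discarded pivots and loops gives (2). For (3) with $u\ne v$, restrict to $\{u,v\}$ and eliminate $u$. Then $(u,i)$ is related to a copy of $v$ iff there is a pivot and $i\ge\min(a,c)$, and the loop and pivot provide that copy. Relations between two copies of one element are read off its loop after all other elements are eliminated. ∎

**Theorem 1.** If $\sim_{\mathbb Z}$ is consistent, links generating $\sim_{\mathbb N}$ can be computed in polynomial time.

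*Proof.* On a block $B$, the relation $\sim_{\mathbb N}$ is generated by the pairs of arguments that it inherits from predecessor blocks, together with the link $((s,0),(t,1))$ if $s\in B$. We treat the strongly connected components of the block graph in topological order.

*Aperiodic components.* All predecessors are aperiodic too, and related nodes have equal levels. For distinct $u,v$ in one block, let $\theta_{uv}$ be the least level at which their copies are related. They are related at all higher levels, and $|\theta_{uv}|\le w+\Delta$. These thresholds give the required links.

For distinct $u',v'$ in the block, let $\lambda_{u'v'}$ be the minimum of the following numbers, or $\infty$ if there are none:

- $\pi(s)$, if $\{u',v'\}=\{s,t\}$;
- $\theta_{u''v''}+\pi(u')-\pi(u'')$, whenever $u'',v''$ lie in a common block and have $u',v'$ as their $k$-th arguments for some $k$.

Then $\theta_{uv}$ is the minimum, over simple paths from $u$ to $v$ in the complete graph on the block, of the largest $\lambda$ on the path.

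Thus the thresholds of the current component satisfy an equation $\theta=F(\theta)$. Each coordinate of $F$ is built by min and max from constants and terms $\xi_p+c$, where $\xi_p$ is an unknown and $c$ is the weight of the corresponding edge in the component. The Floyd–Warshall algorithm evaluates $F$ in polynomial time.

Suppose all cycles of the component are positive. Put $\xi^0=+\infty$ and $\xi^{m+1}=F(\xi^m)$, so that $\xi^m\ge\theta$. If $\xi^{m+1}_q>\theta_q$, then some term of $F_q$ satisfies

$$\xi^m_p+c>\theta_q\ge\theta_p+c.$$

Otherwise every term that is at most $\theta_q$ at $\theta$ would remain so at $\xi^m$, giving $F_q(\xi^m)\le\theta_q$. In particular $\xi^m_p>\theta_p$, and we can repeat the argument. After $n^2$ repetitions an unknown recurs. Summing the right-hand inequalities then gives a closed walk of weight at most $0$, which is impossible. Hence $\xi^{n^2}=\theta$.

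If all cycles are negative, start from $-\infty$ and reverse the inequalities. By Lemma 3 there is no other case.

*Periodic components.* Such a component is one block $B$ with no cycle. Restrict the links of each predecessor to its non-variable elements, which all have the same function symbol. Take the pairs of $k$-th arguments of these links that lie in $B$, and add $((s,0),(t,1))$ if $s\in B$. These links generate $\sim_{\mathbb N}$ on $B$, and Lemma 5 reduces them to $2|B|$ links. Indices grow by a factor of at most $4^n$ per block, so they keep polynomially many bits. ∎

**Definition 3 (Counter System).** For a clause variable $y$, let $\beta(y)$ be the least $i$ for which the class of $(y,i)$ is not free, or $\infty$. If $\beta(y)$ is finite, choose a non-variable $u_y\in V$ and an integer $d_y$ such that

$$(y,i)\sim_{\mathbb N}(u_y,i+d_y)\qquad\text{for all } i\ge\beta(y).$$

A *configuration* is a variable node $(y,i)$ with $i\ge0$. It is *free* if $i<\beta(y)$, and then it has no successors. Otherwise its successors are the $(y',i+d_y)$ with $y'$ occurring in $u_y$. The *dependency graph* has the corresponding edges $y\to y'$, of weight $d_y$.

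These data are computable in polynomial time by Theorem 1 and Lemma 5. The tree $T(y,i)$ is obtained by unfolding the displayed equations, and $\mathrm{FV}(y,i)$ consists of the classes of the reachable free configurations. For a non-variable node we start from the configurations of its variables. By consistency, no run visits a configuration twice.

**Example 2.** In Example 1 we can take $\beta(x)=1$, $u_x=S(x)$, $d_x=-1$, and $\beta(y)=0$, $u_y=Cons(x,y)$, $d_y=1$. The only free configuration is $(x,0)$.

### 3.2 Finiteness and Groundness

**Lemma 6.** One can decide in polynomial time whether $T(a)$ is finite. If it is, one can also compute the largest index with which each variable is reached from $a$.

*Proof.* Let $h_m(y)$ be the largest index with which $y$ is reached in at most $m$ steps. Raising an index never disables a step, so $h_{m+1}$ is computable from $h_m$. If $h_n=h_{n-1}$, only finitely many configurations are reachable. None repeats along a run, so the tree is finite.

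Otherwise some run of $n$ steps reaches a variable with a larger index than any shorter run. It contains a cycle of the dependency graph. This cycle is positive, since otherwise it could be removed. So it can be repeated forever, and the tree is infinite. ∎

A query can make some free classes ground, as $From(Z,y)$ does. We therefore need the following test.

**Lemma 7.** Given a node $a$ and representatives of a finite set $\Gamma$ of free classes, one can decide in polynomial time whether $\mathrm{FV}(a)\subseteq\Gamma$.

*Proof.* Let $k=\max(1,|\Gamma|)$. Call a configuration $b$ *good* if $\mathrm{FV}(b)\subseteq\Gamma$, and *bad* otherwise.

If $\beta(y)<\infty$, a free class contains at most one copy of $y$, since shifting two related copies would give arbitrarily late ones. Such a variable therefore has at most $k$ good free configurations, and Lemma 5 finds them.

*Step 1: if $c>0$ and $(y,i+mc)$ is good for $0\le m\le k$, then it is good for all $m\ge0$.*

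Shifting a node by $c$ replaces each free class $g$ in its tree by the tree of the shifted class $g+c$. So the sets $X_m=\mathrm{FV}(y,i+mc)$ satisfy $X_{m+1}=\tau(X_m)$, where $\tau(X)=\bigcup_{g\in X}\mathrm{FV}(g+c)$. Since $|\Gamma|\le k$, one of $X_0,\dots,X_k$ is contained in the union $Y\subseteq\Gamma$ of its predecessors. Then $\tau(Y)\subseteq Y$, and all later sets are contained in $Y$.

*Step 2: approximating the good indices.*

Call $y$ an *anchor* if $\beta(y)=\infty$ or $y$ lies on a negative simple cycle of the dependency graph. For every variable $y$ we maintain a set $\mathcal A(y)$ containing all its good indices. It is a union of at most $\ell=nk(k+2)$ pieces. Each piece is a point or an infinite arithmetic progression with a fixed difference $c_y\ge1$.

- If $y$ is not an anchor, $\mathcal A(y)$ consists of its good free indices and all $i\ge\beta(y)$. Here $c_y=1$.
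- If $\beta(y)=\infty$, then $\mathcal A(y)$ is the exact set of good indices. Restrict $\sim_{\mathbb N}$ to the copies of $y$, and let $c_y$ be the offset of the resulting loop, or $1$ if there is none. Each class in $\Gamma$ contributes at most one piece.
- Otherwise fix a negative simple cycle through $y$, of weight $-c_y$. It can be traversed from $(y,i)$ exactly when $i$ is at least some bound $e_y$. For at most $nk$ smaller indices, the attempt gets stuck at a good free configuration. Call these indices *seeds*. The *test points* of a seed $i$ are the configurations $(y,i+mc_y)$ with $0\le m\le k$. The set $\mathcal A(y)$ consists of the indices of the test points not yet deleted, together with $i+c_y\mathbb N$ for each seed $i$ that satisfies $i+c_y\ge e_y$ and has lost no test point.

In the last case, following the cycle from a good index leads through good indices to a seed. So $\mathcal A(y)$ contains all good indices as long as only bad test points are deleted.

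A *violation* is a run, possibly of length zero, that ends at some $(z,j)$ with $j\notin\mathcal A(z)$ and meets no anchor before its last configuration. A configuration from which a violation starts is bad. Step 3 detects violations. We repeatedly delete any test point that is free and bad, or that has a successor from which a violation starts.

When no deletion is possible, all surviving test points are good. Otherwise choose a bad survivor $b$ from which no other bad survivor is reachable. It is not free, so some run from a successor of $b$ ends at a bad free configuration. This run meets an anchor, since it is not a violation. Its first anchor configuration $(z,j)$ is bad and satisfies $j\in\mathcal A(z)$. Thus $(z,j)$ is a surviving test point, or it lies on a progression above $k+1$ surviving test points. In the latter case all of these are reachable along the chosen cycle, and one is bad by Step 1. Both cases contradict the choice of $b$.

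By Step 1, the sets $\mathcal A(z)$ are now exact for all anchors. Hence a configuration is good iff no violation starts from it.

*Step 3: detecting violations.*

From an anchor configuration this is a membership test, so suppose the start is not one. The non-anchors carry no negative cycle. Shortest paths therefore give integers $\psi(y)$ such that $i+\psi(y)$ never decreases along a step between non-anchors.

Say that $z$ is *visible* from $y$ if some path from $y$ to $z$, possibly empty, has no anchor before its last vertex. Put $\Lambda=nk+\ell+1$.

Search the non-anchor configurations with a priority queue ordered by $i+\psi(y)$, inserting each at most once. On removing $(y,i)$, proceed as follows.

1. Report a violation if $i\notin\mathcal A(y)$.
2. Skip $(y,i)$ if, for every $z$ visible from $y$, at least $\Lambda$ configurations $(y,i')$ with $i'\equiv i\pmod{c_z}$ have been expanded. These necessarily have $i'<i$.
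3. Otherwise *expand* it: report a violation if an anchor successor lies outside its set $\mathcal A$, and insert the other successors.

Also report a violation if the expanded indices of some $y$ occupy $\Lambda$ residues modulo $c_z$, for some $z$ visible from $y$. At most $n\Lambda^2$ configurations of each variable are expanded, so the search takes polynomial time.

For correctness, fix a path showing that $z$ is visible from $y$. Attempt it from $\Lambda$ distinct indices, and suppose no attempt produces a violation. An attempt can get stuck only at its first visit to a variable, because later visits have indices at least as large. It must then be at a good free configuration. So at most $nk$ attempts get stuck, and at least $\ell+1$ arrive in $\mathcal A(z)$.

This is impossible if the starting indices are pairwise incongruent modulo $c_z$, which justifies the last kind of report. If they are all congruent, one attempt arrives in a progression of $\mathcal A(z)$, and so does the attempt from every larger congruent index. Hence, if a violation starts at a skipped configuration, one of no greater length starts at an expanded configuration. Induction on the length shows that the search reports a violation whenever one exists. ∎

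## 4. Global and Observational Productivity

We now take the query into account. A linear query imposes no equation between two subtrees of $T(t,0)$, and so it has only a finite effect on that tree.

**Definition 4 (Overlay).** Let $\sim_{\mathbb Z}$ be consistent and let $Q$ be linear. Descend through $Q$ and $T(t,0)$ together, stopping on each branch when either has a variable.

- If different function symbols meet, the overlay fails.
- If $Q$ has a variable $x$, record the node $a_x$ reached in the class graph.
- If $Q$ has a non-variable subterm and the tree has a free class $g$, assign that subterm to $g$.

Let $f_g$ be the most general common instance of the subterms assigned to $g$. The overlay fails if there is none. Put $f_g=g$ if nothing is assigned to $g$. Let $\varphi$ replace each $g$ by $f_g$, and let $\Gamma$ be the set of classes $g$ for which $f_g$ is ground.

By linearity, different terms $f_g$ have disjoint variables.

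**Lemma 8.** For linear $Q$, one can decide in polynomial time whether the derivation is infinite. If it is finite, its length is at most exponential. If it is infinite, then:

1. the answer for $v^{(i)}$ is $\varphi T(v,i)$, and that for $Q$ is $\varphi T(t,0)$;
2. the answer for a variable $x$ of $Q$ is $\varphi T(a_x)$ if $a_x$ was recorded, and otherwise it is the corresponding subterm of some $f_g$.

*Proof.* By Lemma 3 we may assume that $\sim_{\mathbb Z}$ is consistent. Section 3 then allows us to compute the overlay in polynomial time.

Making $m+1$ steps amounts to solving the equations of $[0,m]$ and unifying $Q$ with the resulting instance of $t^{(0)}$. By linearity, this last unification is the overlay, performed with $\sim_{[0,m]}$ in place of $\sim_{\mathbb N}$.

The overlay for $\sim_{\mathbb N}$ inspects polynomially many nodes, including the non-variable nodes through which it descends, and their indices are at most exponential. By Lemma 4 it proceeds in the same way for $\sim_{[0,m]}$ once $m$ exceeds an exponential bound. If it fails, the derivation has failed by then. If it succeeds, the derivation is infinite, and we obtain (1) and (2) by passing to the limit. ∎

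**Theorem 2 (Global Productivity).** For one binary clause and a linear query, global productivity is decidable in polynomial time. So is local productivity, provided the LP-Unif derivation is infinite.

*Proof.* The tree $\varphi T(a)$ is infinite iff $T(a)$ is, and it is ground iff $\mathrm{FV}(a)\subseteq\Gamma$. Apply Lemmas 1, 6, 7 and 8. ∎

Observational productivity depends on termination of LP-TM. The following criterion allows existential variables.

**Lemma 9.** The following are equivalent.

1. The clause admits an infinite LP-TM reduction.
2. The relation $\sim_{\mathbb Z}$ is consistent, $T(t,0)$ is finite, and the copies of the existential variables lie in pairwise distinct free classes outside $\mathrm{FV}(t,0)$.
3. The derivation of the most general query is infinite, and all but finitely many of its goals are instances of $t$.

*Proof.* (1)⇒(2). An infinite LP-TM reduction from an atom $A$ gives a solution of all equations $s^{(i)}=t^{(i+1)}$, $i\geq 0$. This solution sends $t^{(0)}$ to $A$, and it sends the copies of existential variables to distinct variables outside $A$. It is an instance of the most general unifier of every finite initial part of the equations, which gives (2).

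(2)⇒(3). Let $\mu_m$ be the most general unifier for $[0,m]$. Let $r_m$ be the tuple consisting of $t^{(0)}$ and the copies $0,\dots,m$ of the existential variables. By induction along the equations, every variable of the goal $\mu_m s^{(m)}$ occurs in $\mu_m r_m$. By (2), $\mu_m r_m$ and $\mu_{m+1}r_m$ are variants for all large $m$. The goal is then a variant of $\mu_{m+1}s^{(m)}=\mu_{m+1}t^{(m+1)}$, so it is an instance of $t$.

(3)⇒(1). A tail of the derivation is an LP-TM reduction. ∎

**Theorem 3 (Observational Productivity).** For one binary clause and a linear query, observational productivity is decidable in polynomial time.

*Proof.* The goals derived from $Q$ are instances of those derived from the most general query. By Lemma 9, $Q$ is therefore observationally productive iff its derivation is infinite and condition (2) fails. By Lemmas 3, 6 and 8, it remains to test the part of (2) about existential variables.

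The relation $\sim_{\mathbb N}$ is contained in $\sim_{\mathbb Z}$ and agrees with it at large indices. So the copies lie in pairwise distinct free classes iff each existential variable $y$ lies in an aperiodic block containing no non-variable and no other existential variable.

Assume this holds. A configuration $(z,j)$ in the block of $y$ is related to a copy of $y$ iff $j$ reaches the threshold of Lemma 5(3). We compare this threshold with the largest index at which $z$ is reached from $(t,0)$, given by Lemma 6. ∎

## 5. Partial LP-Unif and Local Productivity

In an infinite derivation, an equation that holds at one index holds at every later index. Theorem 1 relies on this. A derivation that fails has both a first and a last copy of the clause, and unification can use the two boundaries to test an index for an exact value.

### 5.1 Timed Systems

We first introduce a small language that can be compiled into one clause. As in [DKM84], truth is represented by the identification of two nodes.

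**Definition 5 (Timed System).** A timed system has finitely many *gates* $X$, each with a length $\delta(X)\in\mathbb N$. The gate $U_0$ is primitive and has length $1$. Every other gate has finitely many rules

$$X\to Y_1^{\varepsilon_1}\cdots Y_r^{\varepsilon_r},\qquad r\ge1,\quad \varepsilon_j=\pm1,\quad \textstyle\sum_j\varepsilon_j\delta(Y_j)=\delta(X).$$

Applied at $i\in\mathbb Z$, this rule visits $i_0=i$ and $i_j=i_{j-1}+\varepsilon_j\delta(Y_j)$. Its $j$-th *premise* is $(Y_j,\min(i_{j-1},i_j))$. We require the premise relation on the pairs $(X,i)$ to be acyclic.

In the window $[0,M]$, the gate $U_0$ *holds* at $i$ if $0\le i<M$. Inductively, $X$ holds at $i$ if all premises of one of its rules, applied at $i$, hold.

The system also has finitely many *outputs* $(X,u,v)$, where $u,v$ are terms. The set $O_M$ consists of the equations $u^{(i)}=v^{(i+\delta(X))}$, for all outputs and all $i$ at which $X$ holds in $[0,M]$.

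**Lemma 10 (Compilation).** From a timed system and a variable $x$ of its outputs, one can construct in polynomial time an LP-TM terminating binary clause without existential variables, with the following property. For each $M\ge0$, the most general query $P(x_1,\dots,x_5)$ admits $M+2$ steps iff $O_M$ is unifiable. In that case $\gamma_{M+2}x_1$ is, up to renaming, the value of $x^{(0)}$ under the most general unifier of $O_M$.

*Proof.* Give each gate $X$ new variables $a_X,b_X$. Give each rule for $X$ new variables $q_1,\dots,q_{r-1}$, and put $q_0=a_X$ and $q_r=b_X$. Attach to $Y_j$ the pair $(q_{j-1},q_j)$ if $\varepsilon_j=1$, and the pair $(q_j,q_{j-1})$ otherwise. For each output $(X,u,v)$, attach $(u,v)$ to $X$.

If $(u_1,v_1),\dots,(u_h,v_h)$ are all the pairs attached to $X$, form the equations

$$a_X=K_X(u_1,\dots,u_h),\qquad b_X=K_X(v_1,\dots,v_h)\tag{$*$}$$

with a new symbol $K_X$. Let $C_M$ consist of the copies $0,\dots,M$ of these equations, together with $a_{U_0}^{(i)}=b_{U_0}^{(i+1)}$ for $0\le i<M$.

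We compute the unification closure of $C_M$, treating each occurrence of a $K_X$-term as a separate node. The *cell* $(X,i)$ consists of $a_X^{(i)}$, $b_X^{(i+\delta(X))}$, their two $K_X$-terms, and the variables $q_j^{(i_j)}$ of the rules for $X$ applied at $i$. We keep only the members whose indices lie in $[0,M]$. The cells are disjoint.

Add to $C_M$ the equation $u^{(i)}=v^{(i+\delta(Y))}$ whenever $(u,v)$ is attached to $Y$ and $Y$ holds at $i$. Apart from those in $O_M$, all equations stay within cells. In a non-primitive cell $(X,i)$, the rules describe internally disjoint paths from $a_X^{(i)}$ to $b_X^{(i+\delta(X))}$, and an edge of such a path is present iff its premise holds. So the two $K_X$-terms are connected iff $X$ holds at $i$. This is also true for $U_0$.

By induction, unification derives all the added equations. It derives nothing further in the cells, because the arguments of connected $K_X$-terms have already been equated.

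There is no clash in a cell. The arguments of a term in the cell $(Y,i)$ are output terms or lie in cells having $(Y,i)$ as a premise, so no cycle passes through a cell. Hence $C_M$ is unifiable iff $O_M$ is, with the same values for the output variables.

Let $l$ and $r$ be the tuples of the left and right sides of all equations $(*)$, formed with a new function symbol. Let $\underline y$ list their variables. With new variables $o,z,e$ and a new symbol $C$, take the clause

$$P(o,\;a_{U_0},\;l,\;r,\;e)\ \Rightarrow\ P(x,\;b_{U_0},\;z,\;z,\;C(o,\underline y,e)).$$

The equations between its copies $0,\dots,M+1$ amount to $C_M$ and non-circular definitions of $b_{U_0}^{(M+1)}$ and of $o^{(i)},z^{(i+1)},e^{(i)}$ for $i\le M$. None of these variables occurs in $C_M$. This proves the stated property.

Every body variable occurs in the head. The last argument becomes smaller at each LP-TM step, so LP-TM terminates. ∎

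To represent binary numbers, add gates $U_{k+1}\to U_kU_k$, so that $U_k$ has length $2^k$. For $d>0$, let $[d]$ be the word of gates $U_k$ given by the binary expansion of $d$. Let $[d]^{-1}$ be its reversal, with all exponents $-1$. Started at $i$, all premises of $[d]$ hold iff $0\le i$ and $i+d\le M$. Put $[0]=U_0U_0^{-1}$.

### 5.2 Local Productivity

A *countdown game* has finitely many states and transitions $(q,d,q')$, where $d>0$ is written in binary. In position $(q,c)$, Player 1 chooses a number $d\le c$ that labels a transition from $q$. Player 2 chooses such a transition, and play continues from $(q',c-d)$. Player 1 wins when the counter is $0$, and loses when it is positive and no move is possible. Deciding whether Player 1 wins from $(q_0,N)$, with $N$ in binary, is EXPTIME-complete [JLS08].

**Theorem 4 (Local Productivity).** For one binary clause and a linear query, local productivity is EXPTIME-complete. It is already hard for most general queries and LP-TM terminating clauses without existential variables.

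*Proof.* If the derivation is infinite, apply Theorem 2. Otherwise its length is at most exponential, by Lemma 8. We run it on term graphs in exponential time and test the answer for groundness, using Lemma 1.

For hardness, take a countdown game with $N\ge1$. Introduce a gate $W_q$ of length $0$ for each state, and a gate $Z$ of length $N+1$. The rules are

$$W_q\to[N]^{-1}[N],\qquad W_q\to[d]\,W_{q_1}\cdots W_{q_h}\,[d]^{-1},\qquad Z\to[N+1].$$

There is a rule of the second kind for each $d$ labelling a transition from $q$, and $q_1,\dots,q_h$ are all the $d$-successors of $q$. The premise relation is acyclic because $d>0$. The outputs are

$$(W_{q_0},\,x,\,Ok)\qquad\text{and}\qquad(Z,\,Ok,\,Err),$$

where $Ok$ and $Err$ are distinct constants.

In the window $[0,N]$ the gate $Z$ holds nowhere, so $O_N$ is unifiable. The set $O_{N+1}$ contains $Ok=Err$. By Lemma 10, the most general query for the compiled clause makes exactly $N+2$ steps.

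Consider the window $[0,N]$. The premises of the first rule for $W_q$ hold exactly at $i=N$. Those of the second hold at $i$ iff $0\le i$, $i+d\le N$, and every $W_{q_j}$ holds at $i+d$. By induction on $N-i$, the gate $W_q$ holds at $i\in[0,N]$ iff Player 1 wins from $(q,N-i)$.

The answer for $x_1$ is therefore $Ok$ if Player 1 wins from $(q_0,N)$, and a variable otherwise. Lemma 1 completes the reduction. ∎

### 5.3 Termination of Partial LP-Unif

Lazy resolution can also stop without a ground answer, when the labelled variables disappear from the goal. Suppose that the derivation of a linear query is infinite. Call a free class *persistent* if it belongs to $\mathrm{FV}(a)$ for nodes $a$ of arbitrarily large index.

**Lemma 11.** In this situation, partial LP-Unif with a label on $x$ diverges iff the answer for $x$ is infinite or contains a variable of $f_g$ for some persistent $g$.

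*Proof.* Suppose it stops after $m$ steps. Later LP-Unif steps involve only variables of $G_m$ and fresh variables. So the answer is the finite term $\gamma_m x$, and none of its variables occurs in $\varphi T(v,i)$ for any $i\ge m$.

Suppose it diverges and the answer is finite. Then $\gamma_m x$ is eventually constant up to renaming. The variable at one of its positions occurs in $G_m$ for infinitely many $m$, and hence in $\varphi T(s,m-1)$ for these $m$. It belongs to exactly one $f_g$, and this $g$ is persistent. ∎

We use the theorem that reachability between two given configurations of a one-counter automaton, with all numbers in binary, is in NP [HKOW09]. It applies to Definition 3, since a test $i\ge\beta(y)$ is a subtraction followed by an addition.

**Theorem 5 (Lazy Termination).** For one binary clause and a linear query with one labelled variable, termination of partial LP-Unif is coNP-complete. It is already hard for most general queries with infinite LP-Unif derivations and LP-TM terminating clauses without existential variables.

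*Proof.* We show that divergence is NP-complete.

*Membership.* By Lemmas 6, 8 and 11, we may assume that the derivation is infinite and the answer for $x$ is finite. If $a_x$ was recorded, guess a free configuration $(y,i)$ whose class $g$ is outside $\Gamma$, and certify that it is reachable from $a_x$. Its index is at most exponential by Lemma 6. Otherwise the overlay supplies $g$ and a member $(y,i)$, and we check that the answer is not ground. It remains to certify that $g$ is persistent.

Put $H=i+w+\Delta$, and let $d^*$ bound all $|d_z|$. If $g$ is finite, its members have index at most $H$. Indeed, their indices are within $\Delta$ of $i$ in an aperiodic block, and below $w$ in a periodic one.

We claim that $g$ is persistent iff some configuration of index above $H+nd^*$ reaches a member of $g$, and that both can then be chosen with at most exponential indices.

If $g$ is infinite, some positive shift maps it into itself. It then contains every $(y,i+mp)$, where $p$ is the offset of the loop on $y$ given by Lemma 5. So $g$ is persistent, and a run of length zero proves the claim.

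Let $g$ be finite. If it is persistent, runs reach it from arbitrarily large indices, and a suitable suffix starts at an index in $(H+nd^*,\,H+(n+1)d^*]$. Conversely, a run that loses more than $nd^*$ contains a closed walk of negative weight as a contiguous part. This follows by splitting the run into closed walks and fewer than $n$ further edges. Repeating that part gives runs to $g$ from arbitrarily large indices.

Thus one more reachability certificate suffices.

*Hardness.* We reduce from Subset Sum, with positive weights $k_1,\dots,k_r$ and target $N$. Use a gate $S_d\to[d]$ for each length $d$ needed below. Take the outputs

$$(S_0,\,y_{j-1},\,K(y_j,y_j')),\qquad (S_{k_j},\,y_j',\,y_j)\qquad(1\le j\le r),$$

$$(S_{N+1},\,Ok,\,y_r),\qquad(S_N,\,u,\,y_r),\qquad(S_1,\,K(u,h),\,h),$$

and compile with $x=y_0$.

Each $S_d$ holds at each $i\ge0$ in all sufficiently large windows. The output equations are non-circular definitions of the distinct variables $y_{j-1}^{(i)}$, $y_j'^{(i)}$, $y_r^{(i+N+1)}$, $u^{(i)}$ and $h^{(i+1)}$. So the derivation is infinite.

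The answer for $x_1$ is a binary tree of depth $r$, with one leaf for each subset of the weights. If the subset has sum $\sigma$, its leaf is $y_r^{(\sigma)}$ when $\sigma\le N$, and $Ok$ otherwise.

The variable $y_r^{(N)}=u^{(0)}$ occurs in the value of $h^{(i)}$ for all $i\ge1$, so its class is persistent. For $\sigma<N$, the variable $y_r^{(\sigma)}$ occurs in the values of only finitely many copies of output variables. No gate depends on itself, so the tree of any other node of index $i$ enters the output terms only at indices at least $i-c$, for a constant $c$ independent of $i$. Hence the class of $y_r^{(\sigma)}$ is not persistent.

By Lemma 11, partial LP-Unif diverges iff $N$ is a subset sum. ∎

### 5.4 Discussion

Theorem 4 shows that no polynomial-time guardedness check can characterise local productivity, even for one clause. Fu and Komendantskaya observe that a lazy answer may come from a derivation that would later fail. For one binary clause and a linear query, Theorem 2 shows that such derivations account for all of the hardness.

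Linearity cannot simply be dropped. For arbitrary queries, termination of one binary clause is undecidable [DLR93]. Apply the realizability transformation of [FK16], which adds an argument $u$ to the body, $K(u)$ to the head, and a fresh variable $y$ to the query. The new clause is LP-TM terminating. Local productivity at $y$, observational productivity, and divergence of partial LP-Unif with a label on $y$ are then each equivalent to nontermination of the original query. All three are therefore undecidable for nonlinear queries.

## 6. Related Work

*Productivity.* Partial LP-Unif and local productivity come from [FK16], and global productivity is the classical notion of computation at infinity [Llo87]. Komendantskaya, Johann and Schmidt [KJS16] give a semi-decision procedure for observational productivity of general programs. Our procedures cover a much smaller class, but decide all three notions on it. Endrullis, Grabmayer and Hendriks [EGH09] prove that productivity is $\Pi^0_2$-complete for simple stream specifications in term rewriting.

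*One Binary Clause.* Termination is decidable for ground queries [SS88] and for linear queries [Dev90], and undecidable in general [DLR93]. Representing the repeated clause by a graph with weights and periods is Devienne's idea. The arguments about periodic graphs in Section 2 are also standard; see [Orl84]. Our polynomial-time results additionally need the exact closure at the first copies, and the groundness test of Lemma 7.

*Bidirected Pushdown Systems.* The relation $\sim_{\mathbb N}$ can be viewed as reachability in a bidirected pushdown system with one counter. Ganardi et al. [GMP+22] give a PSPACE algorithm for that problem, and a polynomial one when the stack is polynomially bounded. Their saturation of congruences and counter bounds is close to Section 3.1. In our setting the stack is unbounded, and Theorem 1 uses the occurs check instead.

*Lower Bounds.* The simulation of Boolean gates by unification is due to Dwork, Kanellakis and Mitchell [DKM84]. Lemma 10 adds displacements between copies of a clause. These let the boundaries of a failing derivation implement the zero test of a countdown game [JLS08].

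## 7. Conclusions

For one binary Horn clause and a linear query, we have shown that global and observational productivity are decidable in polynomial time. In the same setting, local productivity is EXPTIME-complete and termination of partial LP-Unif is coNP-complete. Lazy resolution performs only an initial part of the SLD-derivation, yet predicting its outcome is provably harder than deciding whether that derivation computes an infinite ground atom.

Our reductions repeat variables in both the head and the body. We leave open the complexity of the two lazy problems when one of these atoms is linear.
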